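\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\hE}{\hat{E}}
\newcommand{\he}{\hat{e}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Optimal Error and Erasure Exponents for the Wideband Gaussian Broadcast Channel with Degraded Message Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

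\begin{document}
\maketitle

\begin{abstract}
The region of total and undetected error exponents of the infinite-bandwidth Gaussian broadcast channel with degraded message sets is determined, over all codes and at all positive rates. The main receiver may output both messages, only the common message, or nothing. The secondary receiver may output the common message or nothing. The region of the resulting six exponents is explicit: the exponents required of the message pair fix a power split, and the optimal trade-off for the common message is the sum of the Forney trade-offs of the two layers. An orthogonal superposition code with a two-step decoder attains it. The converse uses stochastic localization to supply cloud centers for an arbitrary code. To leading order, the same region governs all very noisy discrete memoryless broadcast channels with binary input, and the main receiver of a very noisy channel with any finite input alphabet.
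\end{abstract}

\section{Introduction}\label{sec:intro}

A decoder that is allowed to abstain can make undetected errors far rarer than erasures. Forney~\cite{Forney} found the best such decoder for a given code and bounded its two exponents by random coding. Viterbi~\cite{Viterbi} treated white Gaussian and very noisy channels. Universal versions of the exponents appear in~\cite[Ch.~10]{CK}, and Somekh-Baruch and Merhav~\cite{SBM} computed the exact ensemble exponents.

In the broadcast channel with degraded message sets, or asymmetric broadcast channel (ABC), one receiver wants two messages $M_1,M_2$ and the other wants only $M_2$. K\"orner and Marton~\cite{KM} showed that superposition coding~\cite{Cover} attains its capacity region. Achievable exponents without erasures were obtained in~\cite{KS,Kaspi,AM,AWM}. Tan~\cite{Tan} brought the erasure option to this model, with a decoder that falls back on $M_2$ when it cannot trust its estimate of the pair. Cao and Tan~\cite{CaoTan} then derived ensemble-tight error and erasure exponents for random superposition codes.

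These results describe particular ensembles, and leave open how well the best code can do. The known converses for broadcast channels include strong converses~\cite{Oohama,LvHV} and, recently, the second-order region of the Gaussian channel~\cite{Tan26}, but these concern error probabilities that do not vanish. The obstacle is that an arbitrary code has no cloud centers and no power split.

In this paper we determine the full region of error and erasure exponents of the Gaussian ABC with unlimited bandwidth, at all positive rates (Theorem~\ref{thm:main}). We then show that it is the leading-order region of very noisy discrete memoryless ABCs whose two marginal channels have proportional input distances (Theorem~\ref{thm:vn}). This condition always holds for binary inputs, and it is not needed if only the main receiver is considered, as in~\cite{Tan}.

Several of our tools are borrowed. Changes of measure in converses go back to Haroutunian~\cite{Har}, and following a sphere-packing phase by a two-codeword phase is the idea behind the straight-line bound~\cite{SGB}. Our substitute for a cloud center is a conditional mean in a two-level variant of Eldan's stochastic localization~\cite{Eldan}, analyzed through a pathwise form of Duncan's identity~\cite{Duncan}. We twice use the fact that martingales with positive semidefinite diffusion matrices, driven by the same noise, are positively correlated. This is also the mechanism behind Hu's inequality for convex functions of a Gaussian vector~\cite{Hu}.

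\section{Preliminaries and System Model}\label{sec:model}

Logarithms are natural and $|a|^+:=\max\{a,0\}$. Fix a power $P>0$, gains $g_\calY,g_\calZ>0$ in any order, and rates $R_1,R_2>0$. Put $R_{12}:=R_1+R_2$ and $\calM_j:=\{1,\ldots,\lceil e^{nR_j}\rceil\}$.

A code of duration $n$ assigns to each $m=(m_1,m_2)\in\calM_1\times\calM_2$ a codeword $x(m)\in\bbR^d$ with $\|x(m)\|^2\le 2nP$. The dimension $d$ is unrestricted. Terminals $\calY$ and $\calZ$ observe
\begin{equation}
\sqrt{g_\calY}\,x(M)+N\qquad\text{and}\qquad \sqrt{g_\calZ}\,x(M)+N',
\end{equation}
where $M=(M_1,M_2)$ is uniform and $N,N'$ are standard Gaussian vectors independent of $M$. This is the white Gaussian channel without a bandwidth constraint, normalized so that gain $g$ gives capacity $gP$. The codewords with a given $m_2$ form a \emph{cloud}. No structure is assumed of the clouds.

Let $\rme$ denote an erasure. As in the scheme of~\cite{Tan}, terminal $\calY$ outputs $(\hat m_1,\hat m_2)$, $(\rme,\hat m_2)$ or $(\rme,\rme)$. Terminal $\calZ$ outputs $\hat m_2$ or $\rme$. There are three decisions, indexed by $k$: the pair at $\calY$ ($k=1$), message~2 at $\calY$ ($k=2$), and message~2 at $\calZ$ ($k=3$). The pair counts as erased whenever message~1 is erased. Let $e_k$ be the probability that decision $k$ is wrong or erased (\emph{total error}), and let $\he_k$ be the probability that it is wrong and not erased (\emph{undetected error}). We write $g_2:=g_\calY$ and $g_3:=g_\calZ$.

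A tuple $\bE=(E_k,\hE_k)_{k=1}^3$ is \emph{achievable} if some sequence of codes and decoders satisfies
\begin{equation}
e_k\to0,\qquad \liminf_{n\to\infty}\frac1n\log\frac1{e_k}\ge E_k,\qquad
\liminf_{n\to\infty}\frac1n\log\frac1{\he_k}\ge \hE_k,\qquad k=1,2,3.
\end{equation}
We call $\bE$ \emph{admissible} if $0\le E_k\le\hE_k$ and $\hE_k>0$ for all $k$, and $E_1\le E_2$. The orderings entail no loss, because $\he_k\le e_k$ and $e_2\le e_1$.

In~\cite{Tan}, the first decision is judged on $M_1$ alone. This lowers $e_1$ and $\he_1$ by at most $\he_2$. Our results therefore hold for that definition too whenever $\hE_1\le\hE_2$.

\section{Coding and Decoding Strategy}\label{sec:strategy}

Take orthonormal vectors $\omega_{m_2}$, one for each cloud, and $\omega_m$, one for each pair. For a satellite power $P^\circ\in[0,P]$, let
\begin{equation}
x(m):=\sqrt{2n(P-P^\circ)}\,\omega_{m_2}+\sqrt{2nP^\circ}\,\omega_m. \label{eqn:code}
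\end{equation}
A terminal with gain $g$ and observation $y$ computes
\begin{equation}
L_m:=\exp\big(\sqrt g\,\ip{x(m)}{y}-ngP\big),\qquad K_{m_2}:=\sum_{m_1}L_{(m_1,m_2)}.
\end{equation}
The \emph{cloud test} with threshold $T\ge0$ is Forney's rule: it returns $m_2$ if $K_{m_2}>e^{nT}\sum_{m_2'\ne m_2}K_{m_2'}$, and fails if there is no such $m_2$. The \emph{satellite test} is the same rule applied to the numbers $L_m$ of one cloud. Terminal $\calZ$ uses the cloud test with a threshold $T_3$. Terminal $\calY$ uses thresholds $T_0,T_1,T_2$ as follows.

Step 1: Run the cloud test with threshold $\max\{T_1,T_2\}$, and then the satellite test with threshold $T_0$ in the selected cloud. If both succeed, output the pair.

Step 2: Otherwise erase message~1, and decide message~2 by the cloud test with threshold $T_2$.

The two-step form is that of~\cite{Tan}. Here, however, the decoder knows its gain, and its second step uses the satellites as well as the centers, as the decoders of~\cite{CaoTan} do.

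\section{Main Results and Interpretation}\label{sec:main}

\subsection{Preliminary Definitions}

For a received power $p$, a rate $R$ and $s\in[0,1]$, define
\begin{equation}
D_s(p,R):=\Big(\min\big\{s\sqrt p,\ |\sqrt p-\sqrt R|^+\big\}\Big)^2+|s^2p-R|^+ . \label{eqn:D}
\end{equation}
This function is continuous, nondecreasing in $s$ and $p$, nonincreasing in $R$, and homogeneous of degree one in $(p,R)$. It vanishes if $s=0$ or $p\le R$. The points $(D_s,D_{1-s})$, $0\le s\le\frac12$, form the classical trade-off between total and undetected error exponents of orthogonal signals, which we call the \emph{Forney curve}.

For $0\le E\le\hE$ with $\hE>0$, let
\begin{equation}
c(R,E,\hE):=\min\big\{p:\ E\le D_s(p,R)\text{ and }\hE\le D_{1-s}(p,R)\text{ for some }s\in[0,\tfrac12]\big\}. \label{eqn:c}
\end{equation}
Then $c>R$, and $c$ is nondecreasing in $R$. Solving for $p$ gives the following closed form, which the proofs do not use:
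\begin{equation}
c(R,E,\hE)=\begin{cases}
\frac14\Big(\sqrt R+\sqrt E+\sqrt{(\sqrt R+\sqrt E)^2+2(\hE-E)}\Big)^2,& E\le R,\\[1mm]
\frac12\Big(\sqrt{E+R}+\sqrt{\hE+R}\Big)^2,& E\ge R.
\end{cases}
\end{equation}
Finally, for an admissible $\bE$, put
\begin{equation}
P^\circ:=\frac{c(R_1,E_1,\hE_1)}{g_\calY},\qquad P_1:=\min\Big\{P^\circ,\ \frac{R_1}{R_{12}}P\Big\},\qquad P_2:=P-P_1. \label{eqn:split}
\end{equation}

\subsection{Main Results}

\begin{theorem}\label{thm:main}
For the infinite-bandwidth Gaussian ABC and any $R_1,R_2>0$, an admissible tuple $\bE$ is achievable if and only if
\begin{equation}
c(R_{12},E_1,\hE_1)\le g_\calY P \label{eqn:cond1}
\end{equation}
and, for each $k\in\{2,3\}$, there is an $s\in[0,\frac12]$ such that
\begin{equation}
\begin{aligned}
E_k&\le D_s(g_kP_1,R_1)+D_s(g_kP_2,R_2),\\
\hE_k&\le D_{1-s}(g_kP_1,R_1)+D_{1-s}(g_kP_2,R_2).
\end{aligned}\label{eqn:cond2}
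\end{equation}
Every such tuple is attained by the strategy of Sec.~\ref{sec:strategy}, with $P^\circ$ as in~\eqref{eqn:split}.
\end{theorem}

Next consider discrete memoryless ABCs on finite alphabets whose marginals are very noisy:
\begin{equation}
\Pr(y|x)=Q(y)\big(1+\eps f_x(y)\big),\qquad \Pr(z|x)=Q'(z)\big(1+\eps f'_x(z)\big). \label{eqn:vn}
\end{equation}
Here $Q,Q'$ are fixed positive distributions, the fixed functions $f_x\in L^2(Q)$ and $f'_x\in L^2(Q')$ have mean zero, and the $f_x$ are not all equal. Assume that, for some $g>0$,
\begin{equation}
\|f'_x-f'_{\tilde x}\|^2=g\,\|f_x-f_{\tilde x}\|^2\qquad\text{for all }x,\tilde x\in\calX. \label{eqn:similar}
\end{equation}
This is automatic if $|\calX|=2$ and neither channel is useless. Set $g_\calY=1$, $g_\calZ=g$ and
\begin{equation}
P=\frac12\max_\pi\sum_x\pi(x)\Big\|f_x-\sum_{\tilde x}\pi(\tilde x)f_{\tilde x}\Big\|^2, \label{eqn:Pvn}
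\end{equation}
where $\pi$ ranges over input distributions. Achievability is defined as before, with rates and exponents measured per channel use.

\begin{theorem}\label{thm:vn}
Consider the channels~\eqref{eqn:vn} under~\eqref{eqn:similar}, at rates $(\eps^2R_1,\eps^2R_2)$ with $R_1,R_2>0$. Let $\bE$ be admissible with all entries positive.
\begin{enumerate}
\item[(a)] If $\bE$ satisfies \eqref{eqn:cond1}--\eqref{eqn:cond2}, then exponents $\eps^2\bE-O(\eps^3)$ are achievable as $\eps\to0$.
\item[(b)] Otherwise, $\eps^2\bE$ is not achievable for any sufficiently small $\eps>0$.
\end{enumerate}
If terminal $\calZ$ and the index $k=3$ are omitted, the same statements hold without~\eqref{eqn:similar}.
\end{theorem}

\subsection{Interpretation and Comments}

First, the code~\eqref{eqn:code} depends on $\bE$ only through $(E_1,\hE_1)$. Once these are fixed, one codebook is optimal for message~2 at every gain and every threshold. In particular, there is no trade-off between the two terminals' exponents for message~2.

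Second, the contributions of the two layers in~\eqref{eqn:cond2} add. For comparison, the analysis in~\cite{Tan} bounds the failure of both decoding steps by the larger of two exponents. The satellite term is nontrivial exactly when $g_kP_1>R_1$. Under~\eqref{eqn:cond1} this always holds at terminal $\calY$.

Third, the case $E_1=E_2=E_3=0$ is the one relevant to retransmission schemes, where erasures need only be rare. Here $P^\circ=\big(\sqrt{R_1}+(R_1+2\hE_1)^{1/2}\big)^2/(4g_\calY)$, and the region is
\begin{equation}
\hE_1\le2\Big(g_\calY P-\sqrt{g_\calY PR_{12}}\Big),\qquad
\hE_k\le2\sum_{j=1}^2\Big|g_kP_j-\sqrt{g_kP_jR_j}\Big|^+,\quad k=2,3.
\end{equation}

Finally, we note what is not covered. The converse also applies to band-limited codes, but we do not claim that it is tight for them. Theorem~\ref{thm:vn} gives only the leading order in $\eps$, and we do not treat more than two messages.

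\section{Proofs of Main Results}\label{sec:proofs}

Achievability is shown in Sec.~\ref{sec:ach}. Secs.~\ref{sec:com} and~\ref{sec:loc} develop the tools for the converse, which occupies Secs.~\ref{sec:pair}--\ref{sec:finish}. Theorem~\ref{thm:vn} is proved in Sec.~\ref{sec:vn}.

Given received powers $p_1,p_2>0$ and $s\in[0,\frac12]$, we write throughout
\begin{equation}
t_j:=\min\Big\{1,\sqrt{R_j/p_j}\Big\},\qquad a_j:=\max\{1-s,t_j\},\qquad b_j:=\max\{s,t_j\}. \label{eqn:ab}
\end{equation}
Let $S_\sigma:=D_\sigma(p_1,R_1)+D_\sigma(p_2,R_2)$. By~\eqref{eqn:D},
\begin{equation}
S_s=\sum_jp_j\big[(1-a_j)^2+b_j^2-t_j^2\big],\qquad S_{1-s}=\sum_jp_j\big[(1-b_j)^2+a_j^2-t_j^2\big]. \label{eqn:S}
\end{equation}
It follows that
\begin{align}
S_{1-s}-S_s&=2\sum_j(a_j-b_j)p_j, \label{eqn:gap}\\
(1-s)S_s+sS_{1-s}&=\sum_j\Big[(1-s)(1-a_j)\Big(p_j-\frac{R_j}{a_j}\Big)+s(1-b_j)\Big(p_j-\frac{R_j}{b_j}\Big)\Big]. \label{eqn:mix}
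\end{align}
For~\eqref{eqn:mix}, note that $s(1-b)^2+(1-s)(b^2-t^2)=s(1-b)(1-t^2/b)$ for both $b=s$ and $b=t$, and similarly for $a$. All these identities hold layer by layer.

\subsection{Achievability}\label{sec:ach}

The argument uses Forney's bound and Gallager-type moment inequalities, as in~\cite{Forney,Kaspi}. Assume \eqref{eqn:cond1}--\eqref{eqn:cond2}. Since $c$ is nondecreasing in $R$, we have $P^\circ\le P$. Fix $k\in\{2,3\}$, and put $p_j=g_kP_j$, $q_1=g_kP^\circ$ and $q_2=g_k(P-P^\circ)$. Then $t_2\le t_1$ by~\eqref{eqn:split}, and $t_2<1$ because $\hE_k>0$.

Take expectations with $y$ equal to pure noise. Each $L_m$ is the product of a satellite factor and a center factor. Distinct factors are independent, and their $\beta$-th moments are $e^{-n\beta(1-\beta)q_1}$ and $e^{-n\beta(1-\beta)q_2}$ respectively. For $0<\alpha\le\beta\le1$, Jensen's inequality and the subadditivity of $r\mapsto r^\beta$ give
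\begin{equation}
\Ex K_{m_2}^\alpha\le|\calM_1|^{\alpha/\beta}\,\Phi(\alpha,\beta),\qquad
\Phi(\alpha,\beta):=\Ex\Big[\Ex[L_m^\beta\,|\,\text{center}]^{\alpha/\beta}\Big]=e^{-n\alpha[(1-\alpha)q_2+(1-\beta)q_1]}. \label{eqn:Phi}
\end{equation}

Let $K=K_1$ and $K'=\sum_{m_2\ne1}K_{m_2}$. The total and undetected error probabilities of the cloud test are
\begin{equation}
\frac{\Ex\big[K\,\mathbf 1\{K\le e^{nT}K'\}\big]}{|\calM_1|}\le e^{nsT}J,\qquad
\frac{\Ex\big[K'\,\mathbf 1\{K> e^{nT}K'\}\big]}{|\calM_1|}\le e^{-n(1-s)T}J,
\end{equation}
where $J:=\Ex[K^{1-s}K'^{\,s}]/|\calM_1|$. Suppose $0<s\le b_2\le b_1\le1$ and $1-s=a_2\le a_1\le1$. We use the independence of $K$ and $K'$, the bound $\Ex K'^{\,s}\le(|\calM_2|\,\Ex K^{b_2})^{s/b_2}$, and~\eqref{eqn:Phi} at $(a_2,a_1)$ and $(b_2,b_1)$. This gives
\begin{equation}
\liminf_{n\to\infty}\frac1n\log\frac1J\ge\sum_j\Big[(1-s)(1-a_j)\Big(q_j-\frac{R_j}{a_j}\Big)+s(1-b_j)\Big(q_j-\frac{R_j}{b_j}\Big)\Big]. \label{eqn:J}
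\end{equation}

Fix $s\in(0,\frac12]$. The point $(S_s,S_{1-s})$ is constant for $1-t_2\le s\le\frac12$, so we may assume $s\le1-t_2$. The parameters~\eqref{eqn:ab} are then allowed in~\eqref{eqn:J}. If $P_1=P^\circ$, then $q_j=p_j$. Otherwise $t_1=t_2$, so $a_1=a_2$ and $b_1=b_2$, and~\eqref{eqn:J} depends on the powers only through $q_1+q_2=p_1+p_2$. In both cases its right side equals~\eqref{eqn:mix}. With $T=S_{1-s}-S_s$, the cloud test thus attains $(S_s,S_{1-s})$. The endpoint $s=0$ is attained, with vanishing total error, by letting $s$ tend to zero slowly. This fixes $T_2$ and $T_3$.

The choice $a_1=a_2$, $b_1=b_2$ also shows that, whatever the split, the cloud test at $\calY$ attains the Forney curve of $(g_\calY P,R_{12})$. By~\eqref{eqn:cond1}, some $T_1$ gives exponents $(E_1,\hE_1)$. For the satellite test in the transmitted cloud, the analogue of $J$ is at most
\begin{equation}
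\Ex\Big[\Ex[L_m^{1-s}\,|\,\text{center}]\,\big(|\calM_1|\,\Ex[L_m^b\,|\,\text{center}]\big)^{s/b}\Big],\qquad s\le b\le1. \label{eqn:sat}
\end{equation}
Its exponent is the $j=1$ term of~\eqref{eqn:J} with $a_1=1-s$ and $b_1=b$. So this test attains the Forney curve of $(g_\calY P^\circ,R_1)$, and some $T_0$ gives $(E_1,\hE_1)$.

Finally, $e_1$ is at most the sum of the total error probabilities of the tests with thresholds $T_0,T_1,T_2$. Likewise, $\he_1$ is at most the sum of the undetected error probabilities for $T_0$ and $T_1$. Since $E_1\le E_2$, the tuple $\bE$ is achieved.

\subsection{Reductions and Changes of Measure}\label{sec:com}

Suppose from now on that $\bE$ is achievable. By appending one coordinate, which the decoders ignore, we may assume $\|x(m)\|^2=2nP$ for all $m$.

We next expurgate. For each $m$, add up its six conditional error probabilities, each divided by its average (omitting any with average zero). Keep the better half of the clouds, and the better half of each of these clouds. Every remaining codeword then has all six probabilities at most $24$ times their averages. We say that a decoder has \emph{maximal exponents} $(E,\hE)$ if, uniformly over the codewords, its total error probability tends to zero and is at most $e^{-nE+o(n)}$, and its undetected error probability is at most $e^{-n\hE+o(n)}$. This property passes to subsets of the codebook.

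\begin{lemma}\label{lem:cross}
Let $\sigma\mapsto S_\sigma$ be continuous and nondecreasing on $[0,1]$, and let $0\le E\le\hE$. If no $s\in[0,\frac12]$ has $E\le S_s$ and $\hE\le S_{1-s}$, then some $s\in[0,\frac12]$ satisfies
\begin{equation}
\hE>S_{1-s},\qquad\text{and either}\quad E>S_s\quad\text{or}\quad s=0. \label{eqn:beat}
\end{equation}
\end{lemma}
\begin{proof}
If $E>S_{1/2}$, take $s=\frac12$. Otherwise let $s_0$ be the least $s$ with $S_s\ge E$. Then $\hE>S_{1-s_0}$. Take $s=0$ if $s_0=0$, and $s$ slightly below $s_0$ if not.
\end{proof}

In Secs.~\ref{sec:com}--\ref{sec:common} the gain is absorbed into the codewords, which have a common squared norm of order $n$. We view the output as the endpoint $Y_1$ of the path $Y_\tau=\tau x(m)+B_\tau$, $0\le\tau\le1$, where $B$ is a Brownian motion in $\bbR^d$. Let $\mathbb P_m$ be the law of this path. For processes $f,h$ in $\bbR^d$, write
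\begin{equation}
[f,h]:=\frac1{2n}\int_0^1\ip{f_\tau}{h_\tau}\,\dd\tau,\qquad [f]:=[f,f].
\end{equation}
We write $\xi\approx\xi'$ if $\xi-\xi'\to0$ in probability, and ``w.h.p.'' for ``with probability tending to one.'' If $f$ is adapted and $\|f\|^2=O(n)$, its integral against a Brownian motion has second moment $O(n)$, and so is negligible on the scale $n$. No asymptotic estimate below depends on $d$. We use Girsanov's theorem and It\^o's formula as in~\cite{KarShr}.

\begin{lemma}\label{lem:com}
Let $M$ be uniform on a set $\calS$ of pairs, and $X=x(M)$. In a filtration that contains $M$ at time $0$, let $B$ be a Brownian motion and
\[
\dd Y_\tau=(X-w_\tau)\,\dd\tau+\dd B_\tau,\qquad Y_0=0,
\]
with $w$ progressively measurable and $\|w\|^2=O(n)$. Suppose that sets of paths $\calE_m$ satisfy $|\calS|^{-1}\sum_{m\in\calS}\mathbb P_m(\calE_m)\le e^{-nE+o(n)}$. Then for every $D<E$,
\[
\Pr\big(Y\in\calE_M,\ [w]\le D\big)\to0 .
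\]
\end{lemma}
\begin{proof}
Under the measure with density $\exp(\int\ip{w}{\dd B}-n[w])$, the message $M$ is still uniform and $Y_\tau-\tau X$ is a Brownian motion independent of $M$. The event $\{Y\in\calE_M\}$ therefore has new probability at most $e^{-nE+o(n)}$. Outside an event of vanishing original probability, the density is at least $e^{-nD-n^{3/4}}$ on $\{[w]\le D\}$.
\end{proof}

We call $[w]$ the \emph{cost}. Whenever we apply the lemma to total errors with $s=0$, we will have $w\equiv0$. The conclusion then follows directly from the vanishing of the total error probability, so this case needs no separate treatment.

The next lemma shows that a correct decision with a close competitor is rare.

\begin{lemma}\label{lem:close}
Let a decoder $\varphi$ for a function $\kappa(m)$ have maximal exponents $(E,\hE)$ on a set $\calS_0$ of pairs. Let $\psi$ be a measurable function of the path such that $\psi(y)=m$ implies $\varphi(y_1)=\kappa(m)$. Put
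\[
\calE_m:=\big\{y:\ \psi(y)=m,\ \ \ip{y_1}{x(m)-x(m')}\le nT\ \text{ for some }m'\in\calS_0\text{ with }\kappa(m')\ne\kappa(m)\big\}.
\]
Then $\sum_{m\in\calS_0}\mathbb P_m(\calE_m)\le|\calS_0|\,e^{-n(\hE-T)+o(n)}$.
\end{lemma}
\begin{proof}
Since the norms are equal, $\dd\mathbb P_m/\dd\mathbb P_{m'}=\exp\ip{y_1}{x(m)-x(m')}$. Hence $\mathbb P_m(\calE_m)\le e^{nT}\sum_{m':\kappa(m')\ne\kappa(m)}\mathbb P_{m'}(\calE_m)$. Sum over $m$. For fixed $m'$, the sets $\calE_m$ that occur are disjoint, and each produces an undetected error when $m'$ is sent.
\end{proof}

\subsection{Cloud Centers for an Arbitrary Code}\label{sec:loc}

Fix a set $\calS$ of pairs and constant \emph{amplitudes} $\alpha=(\alpha_1,\alpha_2)\in(0,1]^2$. For positive weights $\mu$ on $\calS$, let $v(\mu)$ be the weighted mean of all codewords, and $u(\mu,m_2)$ the weighted mean of those in cloud $m_2$. Put
\[
h(\mu,m):=\alpha_1\big(x(m)-u(\mu,m_2)\big)+\alpha_2\big(u(\mu,m_2)-v(\mu)\big).
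\]
Let $W$ be a Brownian motion, let $\mu_0$ be the uniform distribution on $\calS$, and solve
\begin{equation}
\dd\mu_\tau(m)=\mu_\tau(m)\,\ip{h(\mu_\tau,m)}{\dd W_\tau}. \label{eqn:sde}
\end{equation}
In the coordinates $\log\mu(m)$ the coefficients are bounded and Lipschitz, so there is a unique strong solution. It remains a probability distribution because $\sum_m\mu(m)h(\mu,m)=0$.

Given $W$, draw $M$ from $\mu_1$. Set $X=x(M)$, $u_\tau=u(\mu_\tau,M_2)$ and $v_\tau=v(\mu_\tau)$. The process $u$ plays the role of the cloud center. Define
\[
\Delta_1:=X-u,\qquad\Delta_2:=u-v,\qquad V_\tau:=W_\tau-\alpha_2\int_0^\tau\Delta_2,\qquad B_\tau:=V_\tau-\alpha_1\int_0^\tau\Delta_1 .
\]

\begin{lemma}\label{lem:loc}
The following hold.
\begin{enumerate}
\item[(i)] $M$ is uniform on $\calS$. The process $V$ is a Brownian motion in the filtration of $(M_2,W)$, and $B$ is one in the filtration of $(M,W)$. In both, the message is known at time $0$.
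\item[(ii)] Let $\Xi_\tau:=\alpha_1\tau X+B_\tau=V_\tau+\alpha_1\int_0^\tau u$. On the cloud $M_2$, the conditional law $\mu_\tau(\cdot|M_2)$ is proportional to $\exp(\alpha_1\ip{x}{\Xi_\tau})$, and so is the posterior given $(M_2,\Xi_\tau)$. In particular, $u_\tau$ is a Lipschitz function of $\Xi_\tau$ determined by that cloud alone.
\item[(iii)] $\dd v=\Gamma\,\dd W$ and $\dd u=\tilde\Gamma\,\dd V$, with bounded symmetric positive semidefinite matrices $\Gamma,\tilde\Gamma$.
\item[(iv)] $\displaystyle\alpha_1^2[\Delta_1]\approx\frac1n\log\frac{\mu_1(M_1|M_2)}{\mu_0(M_1|M_2)}$ and $\displaystyle\alpha_2^2[\Delta_2]\approx\frac1n\log\frac{\mu_1(M_2)}{\mu_0(M_2)}$.
\item[(v)] Let $f$ be continuous with $\|f\|^2=O(n)$. If $f$ is adapted to $(M_2,W)$, then $[\Delta_1,f]\approx0$. If $f$ is adapted to $W$, then also $[\Delta_2,f]\approx0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Summing~\eqref{eqn:sde} over a cloud gives $\dd\mu(m_2)=\mu(m_2)\ip{\alpha_2(u(\mu,m_2)-v)}{\dd W}$. Thus $\mu_1(m)/\mu_0(m)$ and $\mu_1(m_2)/\mu_0(m_2)$ are stochastic exponentials with mean one. They are the densities of $W$ given $M=m$ and given $M_2=m_2$, so (i) follows from Girsanov's theorem.

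Taking logarithms and subtracting, we get, for a codeword $x=x(m_1,M_2)$,
\begin{equation}
\dd\log\mu_\tau(m_1|M_2)=\alpha_1\ip{x-u}{\dd V}-\tfrac12\alpha_1^2\|x-u\|^2\,\dd\tau. \label{eqn:condlog}
\end{equation}
Up to terms that do not depend on $m_1$, this is $\alpha_1\ip{x}{\dd\Xi}$, which proves (ii).

Let $\Sigma_1$ be the average within-cloud covariance under $\mu_\tau$, and $\Sigma_2$ the covariance of the cloud means. Then~\eqref{eqn:sde} gives $\Gamma=\alpha_1\Sigma_1+\alpha_2\Sigma_2$. By~\eqref{eqn:condlog}, $\tilde\Gamma$ is $\alpha_1$ times the covariance of the cloud $M_2$. This proves (iii).

At $x=X$, the integral of~\eqref{eqn:condlog} is $n\alpha_1^2[\Delta_1]+\alpha_1\int\ip{\Delta_1}{\dd B}$. Similarly, $\log(\mu_1(M_2)/\mu_0(M_2))=n\alpha_2^2[\Delta_2]+\alpha_2\int\ip{\Delta_2}{\dd V}$. This proves (iv). For (v), write
\[
2n\alpha_1[\Delta_1,f]=\int\ip f{\dd V}-\int\ip f{\dd B},\qquad 2n\alpha_2[\Delta_2,f]=\int\ip f{\dd W}-\int\ip f{\dd V}.
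\]
Each integral is a limit of Riemann sums, so it does not depend on the filtration, and by (i) each has second moment $O(n)$.
\end{proof}

The construction can be stopped at a fixed time $\tau_0\le1$. Then $M$ is drawn from $\mu_{\tau_0}$, and the lemma holds with all integrals ending at $\tau_0$.

\subsection{Converse for a Single Layer}\label{sec:pair}

We first show that good exponents force a code to carry much information at other signal-to-noise ratios, however large its power is.

\begin{proposition}\label{prop:one}
Let $X$ be uniform on $e^{nR+o(n)}$ codewords of squared norm $2nq$, where $R>0$. Suppose that a decoder for the codeword has maximal exponents $(E,\hE)$, with $0\le E\le\hE$ and $\hE>0$. Then for every $\gamma>0$,
\begin{equation}
I(\gamma):=I(X\wedge\sqrt\gamma X+N)\ge n\min\{R,\ \gamma\,c(R,E,\hE)\}-o(n). \label{eqn:info}
\end{equation}
\end{proposition}
\begin{proof}
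Fix $p$ with $R<p<c(R,E,\hE)$, and let $t=\sqrt{R/p}$. We show that $I(t^2)=nR-o(n)$. This suffices: $I$ is nondecreasing and concave with $I(0)=0$~\cite{GSV}, so $I(\gamma)\ge\min\{1,\gamma/t^2\}I(t^2)$, and we may let $p$ increase to $c$.

By Lemma~\ref{lem:cross}, some $s$ satisfies~\eqref{eqn:beat} for the single-layer curve $S_\sigma=D_\sigma(p,R)$. Put $a=\max\{1-s,t\}$, $b=\max\{s,t\}$ and $\tau_0=t^2/b^2$. Treat the whole codebook as one cloud and run~\eqref{eqn:sde} with amplitude $b$ until time $\tau_0$. Then $u=v$, and we write $\Delta=X-v$. Brackets involving $v$ or $\Delta$ are taken over $[0,\tau_0]$. Given $W$, draw $M$ and $M'$ independently from $\mu_{\tau_0}$. Put $X'=x(M')$ and $r:=\|X-X'\|^2/(2n)$.

\emph{A close pair.} By Lemma~\ref{lem:loc}(ii), $\mu_{\tau_0}$ is the posterior at signal-to-noise ratio $b^2\tau_0=t^2$. Suppose the claim fails. Then $\Ex[-\log\mu_{\tau_0}(M)]\ge2\eta n$ along a subsequence, for some $\eta>0$. The variable $-\log\mu_{\tau_0}(M)$ has second moment $O(n^2)$, so it exceeds $\eta n$ with probability bounded away from zero. Fix a small $\delta>0$. Since $R=b^2\tau_0p$, Lemma~\ref{lem:loc}(iv) gives $[\Delta]\le\tau_0(p+\delta)$ w.h.p. Hence the $W$-measurable set
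\[
\calG:=\big\{m:\ \mu_{\tau_0}(m)\le e^{-\eta n},\ \ [x(m)-v]\le\tau_0(p+\delta)\big\}
\]
contains $M$ with probability bounded away from zero. By Jensen's inequality, the same is true of the event $\{M,M'\in\calG\}$.

Given $W$ and this event, $X-v$ and $X'-v$ are i.i.d. So $\tau_0r=[(X-v)-(X'-v)]$ has conditional mean at most $2\tau_0(p+\delta)$. Also $\Pr(M=M'\in\calG)\le e^{-\eta n}$. By Markov's inequality, the event
\[
\calH:=\big\{M\ne M',\ \ [\Delta]\le\tau_0(p+\delta),\ \ r\le2p+4\delta\big\}
\]
has probability bounded away from zero.

\emph{The perturbed output.} Reveal $M'$ at time $\tau_0$, extend $B$ by independent increments, and let
\[
\dd Y=(v+a\Delta)\,\dd\tau+\dd B\quad(\tau\le\tau_0),\qquad \dd Y=(aX+bX')\,\dd\tau+\dd B\quad(\tau>\tau_0).
\]
If $\tau_0<1$, then $a=1-s$ and $b=s$. The cost is therefore $(1-a)^2[\Delta]+(1-\tau_0)s^2r$. On $\calH$ this is at most
\begin{equation}
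(1-a)^2\tau_0p+2(1-\tau_0)s^2p+O(\delta)=S_s+O(\delta). \label{eqn:cost1}
\end{equation}

We have $Y_{\tau_0}=\tilde Y+(a-b)\tau_0X$, where $\tilde Y:=W_{\tau_0}+(1-a+b)\int_0^{\tau_0}v$ is a function of $W$. Since $\dd W=b\Delta\,\dd\tau+\dd B$, Lemma~\ref{lem:loc}(v) gives
\[
\frac{\ip{\tilde Y}{X}}{2n}\approx b[\Delta]+(1-a+b)[v]\approx b\tau_0q+(1-a)[v].
\]
The right side depends only on $W$, and $(M',W)$ has the law of $(M,W)$. Hence $\ip{\tilde Y}{X-X'}/n\approx0$. Using $\ip X{X-X'}=-\ip{X'}{X-X'}=nr$, we obtain
\[
\frac1n\ip{Y_1}{X-X'}\approx(a-b)\,r .
\]
On $\calH$ this is w.h.p. at most $T:=2(a-b)p+5\delta=S_{1-s}-S_s+5\delta$, by~\eqref{eqn:gap}.

\emph{The contradiction.} By~\eqref{eqn:cost1} and Lemma~\ref{lem:com}, the probability that $\calH$ occurs and $Y_1$ is not decoded to $M$ tends to zero. So with probability bounded away from zero, the cost is at most $S_s+O(\delta)$ and $Y$ lies in the set $\calE_M$ of Lemma~\ref{lem:close}, where $\psi$ is the decoder itself. For small $\delta$ we have $S_s+O(\delta)<\hE-T$. This contradicts Lemmas~\ref{lem:close} and~\ref{lem:com}.
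\end{proof}

The following form of Feinstein's lemma~\cite{Feinstein} converts information into a decodable subcode.

\begin{lemma}\label{lem:sub}
Let $X$ be uniform on $e^{O(n)}$ codewords of squared norm $O(n)$, with $I(X\wedge X+N)\ge nr-o(n)$. For any $0<r'<r$, some $\lceil e^{nr'}\rceil$ of them can be decoded from $x+N$ with vanishing maximal error probability.
\end{lemma}
\begin{proof}
Put $3\delta=r-r'$. The information density $\imath(x,y)$ is bounded above by $O(n)$. So its conditional mean given $X=x$ exceeds $n(r'+2\delta)$ for a fraction of the codewords that is bounded away from zero. Call these good. The gradient of $\imath(x,\cdot)$ is $x-\Ex[X|y]$, so by the Gaussian Poincar\'e inequality its conditional variance is $O(n)$. For good $x$, the set $\calG_x=\{y:\imath(x,y)>n(r'+\delta)\}$ thus has conditional probability $1-O(1/n)$. Its unconditional probability is at most $e^{-n(r'+\delta)}$.

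Select good codewords one at a time, as long as the part of $\calG_x$ not covered by earlier sets has conditional probability at least $1-n^{-1/2}$. When this stops, the union of the selected sets has probability at least $\frac12n^{-1/2}$ given any good $x$. Its unconditional probability is then $\Omega(n^{-1/2})$, so $\Omega(n^{-1/2}e^{n(r'+\delta)})$ codewords were selected.
\end{proof}

\subsection{Converse for Message 2}\label{sec:common}

\begin{proposition}\label{prop:two}
Let $p_1,p_2>0$, $0<t_2\le t_1\le1$ and $R_j=t_j^2p_j$. Let $\calS_0$ consist of $e^{nR_2+o(n)}$ clouds of a common size $e^{nR_1+o(n)}$, with all codewords of squared norm $2np$, where $p=p_1+p_2$. Suppose that within each cloud the codeword can be decoded from $t_1x+N$ with uniformly vanishing maximal error probability. If a decoder $\varphi$ for the cloud, observing $x+N$, has maximal exponents $(E,\hE)$, then no $s\in[0,\frac12]$ satisfies~\eqref{eqn:beat}.
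\end{proposition}

\begin{proof}
Suppose that $s$ satisfies~\eqref{eqn:beat}. We use the amplitudes $a=(a_1,a_2)$ and $b=(b_1,b_2)$ of~\eqref{eqn:ab}. We first show that the process~\eqref{eqn:sde} identifies the cloud at either set of amplitudes. We then run the two processes on disjoint halves of the code with the same noise.

\medskip\noindent\emph{1) Regular subsets.}
Write $\bar x_\calS$ for the mean codeword of $\calS$. Call a sequence of subsets $\calS\subset\calS_0$ \emph{regular} if $|\calS|=|\calS_0|e^{-o(n)}$ and $\min_{m\in\calS}\ip{x(m)}{\bar x_\calS}\ge-o(n)$.

Regular subsets exist. Start from $\calS_0$, and delete one element with $\ip{x(m)}{\bar x_\calS}<-1$ as long as there is one. Each deletion increases $\|\sum_{m\in\calS}x(m)\|^2$ by at least $2|\calS|$. At the end, $|\calS_0|^2-|\calS|^2\le2np|\calS|^2$, so $\calS$ is regular.

Split a regular $\calS$ into $\calA$ and $\calA'$ by tossing a fair coin for each cloud. Each cloud holds an exponentially small fraction of $\calS$. By Chebyshev's inequality, w.h.p. both parts hold at least a third of $\calS$, and $\bar x_\calA$ and $\bar x_{\calA'}$ are within distance $1$ of $\bar x_\calS$. Call such a split \emph{balanced}. Its parts are regular, and
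\begin{equation}
\ip{x(m)}{\bar x_\calA}\ge-o(n)\qquad\text{uniformly in }m\in\calS. \label{eqn:balanced}
\end{equation}

\medskip\noindent\emph{2) The outputs $Y^a$ and $Y^b$.}
Run~\eqref{eqn:sde} on a regular $\calS$ with $\alpha\in\{a,b\}$. Since $|\calS|=|\calS_0|e^{-o(n)}$, we have $-\frac1n\log\mu_0(M_1|M_2)\approx R_1$ and $-\frac1n\log\mu_0(M_2)\approx R_2$. Since $\alpha_1\ge t_1$, the codeword can be decoded from $(M_2,\Xi_1)$, so $\mu_1(M_1|M_2)\to1$ in probability. Lemma~\ref{lem:loc}(iv) and (v) give
\begin{equation}
[\Delta_1]\approx R_1/\alpha_1^2,\qquad [u]\approx p-R_1/\alpha_1^2. \label{eqn:D1}
\end{equation}
Define
\begin{equation}
Y^\alpha_\tau:=W_\tau+\alpha_2\int_0^\tau v\;=\;V_\tau+\alpha_2\int_0^\tau u\;=\;\Xi_\tau+(\alpha_2-\alpha_1)\int_0^\tau u . \label{eqn:Yalpha}
\end{equation}
The first form shows that $Y^\alpha$ is a function of $W$. The last shows that its law given $M$ depends only on the part of $\calS$ in the cloud $M_2$.

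We have $\dd Y^\alpha=(\alpha_1\Delta_1+\alpha_2u)\,\dd\tau+\dd B$. Because $t_2\le t_1$, either $\alpha_1=t_1$, in which case $[\Delta_1]\approx p_1$ and $[u]\approx p_2$, or $\alpha_1=\alpha_2$. In both cases,
\begin{equation}
\frac{\ip{X}{Y_1^\alpha}}{2n}\approx\Theta_\alpha:=\alpha_1p_1+\alpha_2p_2,\qquad
\text{cost of }Y^\alpha\approx\sum_j(1-\alpha_j)^2p_j. \label{eqn:energy}
\end{equation}

\medskip\noindent\emph{3) The cloud is identified at amplitudes $a$.}
For $\alpha=a$, the limiting cost in~\eqref{eqn:energy} is at most $S_s$. By Lemma~\ref{lem:com}, $\varphi(Y^a_1)=M_2$ w.h.p. As $Y^a$ is a function of $W$, it follows that $\mu_1(M_2)\to1$ in probability. Hence, on every regular set,
\begin{equation}
[\Delta_2]\approx R_2/a_2^2\qquad\text{when }\alpha=a. \label{eqn:D2a}
\end{equation}

The whole pair can also be recovered from the path $Y^a$. Given the cloud $\varphi(Y_1^a)$, the last form in~\eqref{eqn:Yalpha} is an integral equation for $\Xi$ with a Lipschitz coefficient. We solve it and decode the codeword from $\Xi_1$. This defines a function $\psi$ as in Lemma~\ref{lem:close}, with $\kappa(m)=m_2$, such that $\psi(Y^a)=M$ w.h.p.

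\medskip\noindent\emph{4) A convex ordering.}
Let $Y^a$ and $Y^b$ be built on the same set of pairs, with mean codeword $\bar x$. We claim that for every convex Lipschitz function $G$ on $\bbR^d$,
\begin{equation}
\Ex\,G(Y_1^b-b_2\bar x)\le\Ex\,G(Y_1^a-a_2\bar x). \label{eqn:cx}
\end{equation}

Work at amplitudes $b$, and put $\phi(\lambda):=\Ex\,G\big(V_1+\lambda\int_0^1(u_\tau-\bar x)\,\dd\tau\big)$. For $\tau<1$, the function $G_\tau(y):=\Ex\,G(y+V_1-V_\tau)$ is smooth and convex. The martingale $\nabla G_\tau(V_\tau)$ has diffusion matrix $\nabla^2G_\tau(V_\tau)$. By Lemma~\ref{lem:loc}(iii), its inner product with $u_\tau$ has drift $\operatorname{tr}(\nabla^2G_\tau\,\tilde\Gamma)\ge0$. Therefore
\[
\Ex\ip{\nabla G(V_1)}{u_\tau-\bar x}=\Ex\ip{\nabla G_\tau(V_\tau)}{u_\tau-\bar x}\ge\ip{\nabla G_0(0)}{\Ex u_0-\bar x}=0 .
\]
By the convexity of $G$, this gives $\phi(\lambda)\ge\phi(0)$ for $\lambda\ge0$. Since $\phi$ is convex, it is nondecreasing on $[0,\infty)$.

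The left side of~\eqref{eqn:cx} is $\phi(b_2)$. If $t_1\ge1-s$, then $a_1=b_1$, and the right side is $\phi(a_2)\ge\phi(b_2)$. Otherwise $b_2\le b_1\le a_1=a_2$, and
\[
\phi(b_2)\le\phi(b_1)=\Ex\,G\big(B_1+b_1(X-\bar x)\big)\le\Ex\,G\big(B_1+a_1(X-\bar x)\big).
\]
The last step holds because $\lambda\mapsto\Ex\,G(B_1+\lambda(X-\bar x))$ is convex and, by Jensen's inequality, is smallest at $0$. The final expression is the right side of~\eqref{eqn:cx}.

\medskip\noindent\emph{5) The cloud is identified at amplitudes $b$.}
Run~\eqref{eqn:sde} on a regular $\calS$ with $\alpha=b$. Given $W$, draw $M$ and $M'$ independently from $\mu_1$. Suppose that $\Pr(M_2\ne M_2')\ge\eta>0$ along a subsequence. Over a random split, $\Pr(M\in\calA,M'\in\calA')$ has mean at least $\eta/4$. So it is at least $\eta/8$ for some balanced split, which we fix. For a small $\delta>0$, consider the convex Lipschitz function
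\[
G(y):=\Big|\max_{m'\in\calA'}\ip{x(m')}{y}-2n(\Theta_b-\delta)\Big|^+ .
\]

Since $Y^b$ is a function of $W$, the first relation in~\eqref{eqn:energy} also holds with $x(M')$ in place of $X$. Together with~\eqref{eqn:balanced}, this gives, for large $n$,
\[
\Ex\big[G\big(Y_1^b+(a_2-b_2)\bar x_\calA\big)\,\big|\,M\in\calA\big]\ge n\delta\eta/9 .
\]
The split respects clouds. So, given $M\in\calA$, the path $Y^b$ has the same law as if it had been built on $\calA$. Now build $Y^a$ on $\calA$ and apply~\eqref{eqn:cx} to $G(\cdot+a_2\bar x_\calA)$. We get $\Ex\,G(Y_1^a)\ge n\delta\eta/9$.

On the other hand, $\Ex\,G(Y_1^a)^2=O(n^2)$. This is because $\|Y_1^a-B_1\|=O(\sqrt n)$, and the maximum of $e^{O(n)}$ centered Gaussians of variance $O(n)$ has second moment $O(n^2)$. By the Cauchy--Schwarz inequality, $\Pr(G(Y_1^a)>0)$ is bounded away from zero.

On that event, by~\eqref{eqn:energy} and~\eqref{eqn:gap}, w.h.p. some $m'\in\calA'$ satisfies
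\[
\frac1n\ip{Y_1^a}{X-x(m')}\le T:=2(\Theta_a-\Theta_b)+3\delta=S_{1-s}-S_s+3\delta .
\]
This $m'$ lies in a wrong cloud. By part~3, w.h.p. $\psi(Y^a)=M$ and the cost is at most $S_s+\delta$. For small $\delta$ we have $S_s+\delta<\hE-T$, which contradicts Lemmas~\ref{lem:close} and~\ref{lem:com}, as $|\calA|=|\calS_0|e^{-o(n)}$.

Hence $\Ex\,\mu_1(M_2)=\Pr(M_2=M_2')\to1$. By Lemma~\ref{lem:loc}(iv), on every regular set,
\begin{equation}
[\Delta_2]\approx R_2/b_2^2\qquad\text{when }\alpha=b. \label{eqn:D2b}
\end{equation}

\medskip\noindent\emph{6) Two halves driven by the same noise.}
Take a balanced split $\calA,\calA'$ of a regular set. Run~\eqref{eqn:sde} on $\calA$ with amplitudes $a$ and on $\calA'$ with amplitudes $b$, using the same $W$. Primes now refer to the second process. Its message $M'$ always has $M_2'\ne M_2$. Define
\[
Y_\tau:=W_\tau+\int_0^\tau\big((1-s)v+sv'\big).
\]
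In the filtration of $(M,W)$, this path has the form of Lemma~\ref{lem:com}, with
\[
w=(1-a_1)\Delta_1+(1-a_2)\Delta_2+s(v-v').
\]
In the filtration of $(M',W)$, it has that form for the codeword $x(M')$, with
\[
w'=(1-b_1)\Delta_1'+(1-b_2)\Delta_2'+(1-s)(v'-v).
\]

By \eqref{eqn:D1}, \eqref{eqn:D2a} and~\eqref{eqn:D2b}, $[\Delta_j]\approx R_j/a_j^2$ and $[\Delta_j']\approx R_j/b_j^2$. Lemma~\ref{lem:loc}(v) then gives $[v]\approx\sum_j(p_j-R_j/a_j^2)$ and $[v']\approx\sum_j(p_j-R_j/b_j^2)$, and also
\[
[w]\approx\sum_j\Big[(1-a_j)^2\frac{R_j}{a_j^2}+s^2\Big(p_j-\frac{R_j}{a_j^2}\Big)+s^2\Big(p_j-\frac{R_j}{b_j^2}\Big)\Big]-2s^2[v,v'].
\]
Since $a_j\in\{1-s,t_j\}$, the first two terms in the bracket sum to $(1-a_j)^2p_j$. Since $b_j\in\{s,t_j\}$, the third equals $(b_j^2-t_j^2)p_j$. The computation for $w'$ is symmetric. By~\eqref{eqn:S},
\begin{equation}
[w]\approx S_s-2s^2[v,v'],\qquad [w']\approx S_{1-s}-2(1-s)^2[v,v']. \label{eqn:twocosts}
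\end{equation}

By Lemma~\ref{lem:loc}(iii), $\ip{v_\tau}{v'_\tau}$ has drift $\operatorname{tr}(\Gamma\Gamma')\ge0$. It starts from $\ip{\bar x_\calA}{\bar x_{\calA'}}\ge-o(n)$, so $\Ex\big([v,v']\big)\ge-o(1)$. Since $[v,v']\le p$, the event $\calH:=\{[v,v']\ge-\delta\}$ has probability at least $\delta/(p+\delta)-o(1)$.

Choose $\delta$ small, and apply Lemma~\ref{lem:com} twice using~\eqref{eqn:beat} and~\eqref{eqn:twocosts}. The total error exponent for $M$ gives
\[
\Pr\big(\calH,\ \varphi(Y_1)\ne M_2\big)\to0,
\]
and the undetected error exponent for $M'$ gives
\[
\Pr\big(\calH,\ \varphi(Y_1)\notin\{M_2',\rme\}\big)\to0.
\]
Because $M_2\ne M_2'$, these two events cover $\calH$. This is a contradiction.
\end{proof}

\subsection{Completion of the Proof of Theorem~\ref{thm:main}}\label{sec:finish}

Apply Proposition~\ref{prop:one} to the whole expurgated codebook as received at $\calY$. Since $I(\gamma)\le n\gamma g_\calY P$, taking $\gamma$ small yields~\eqref{eqn:cond1}.

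Next apply it to a single cloud, choosing the worst cloud for each $n$. Uniformly over the clouds, for $X$ uniform on the cloud's unscaled codewords and any fixed $\gamma>0$,
\begin{equation}
I(X\wedge\sqrt\gamma X+N)\ge n\min\{R_1,\gamma P^\circ\}-o(n). \label{eqn:cloudinfo}
\end{equation}

Suppose that~\eqref{eqn:cond2} fails for some $k$. Put $p_j=g_kP_j$, so that $t_2\le t_1$. By Lemma~\ref{lem:cross}, some $s$ satisfies~\eqref{eqn:beat} for $(E_k,\hE_k)$. At $\gamma=t_1^2g_k$, the right side of~\eqref{eqn:cloudinfo} is at least $nt_1^2p_1-o(n)$. For a small $\eta>0$, set
\[
\tilde p_1=p_1-\eta,\qquad\tilde p_2=p_2+\eta,\qquad\tilde R_1=t_1^2\tilde p_1,\qquad\tilde R_2=t_2^2p_2\le R_2 .
\]
By Lemma~\ref{lem:sub}, every cloud has a subset of $\lceil e^{n\tilde R_1}\rceil$ codewords that can be decoded from $t_1\sqrt{g_k}\,x+N$ with uniformly vanishing maximal error probability. Keep these subsets in $e^{n\tilde R_2+o(n)}$ of the clouds, and scale the codewords by $\sqrt{g_k}$.

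The hypotheses of Proposition~\ref{prop:two} hold for the new parameters, since $\tilde t_2\le t_2\le t_1=\tilde t_1$. Moreover $D_\sigma(p_j,R_j)=D_\sigma(p_j,t_j^2p_j)$, so by continuity~\eqref{eqn:beat} still holds for small $\eta$. This contradicts Proposition~\ref{prop:two} and proves Theorem~\ref{thm:main}. \hfill$\square$

\medskip
The converse holds along any sequence of real durations $n\to\infty$. It also holds if the three decisions are made by unrelated decoders. We use both facts below.

\subsection{Proof of Theorem~\ref{thm:vn}}\label{sec:vn}

Let $\nu$ be the blocklength and $n:=\nu\eps^2$. Let $\pi$ attain the maximum in~\eqref{eqn:Pvn}, and put $\bar f=\sum_x\pi(x)f_x$. Differentiating in the direction of a point mass shows that $\|f_x-\bar f\|^2\le2P$ for every $x$.

\emph{Part (a).} Draw the letters $U$ of the cloud centers i.i.d.\ from $\pi$. Independently, each letter of each satellite copies its center with probability $\rho=\sqrt{1-P^\circ/P}$, and is otherwise drawn afresh from $\pi$. Use the decoders of Sec.~\ref{sec:strategy}, with likelihood ratios taken against the output distribution induced by $\pi$.

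Fix an output letter $y$ at the terminal with gain $g_k$. Over the ensemble, the single-letter likelihood ratio $L$ has mean one and equals $1+O(\eps)$. Let $\sigma_y^2$ be its variance. By~\eqref{eqn:similar} and~\eqref{eqn:Pvn}, the average of $\sigma_y^2$ over $y$ is $2\eps^2g_kP+O(\eps^3)$. The variance of $\Ex[L|U]$ is $\rho^2\sigma_y^2$. Taylor's formula gives
\begin{equation}
\Ex[L^\beta|U]^{1/\beta}=\Ex[L|U]-\tfrac12(1-\beta)\operatorname{Var}(L|U)+O(\eps^3). \label{eqn:taylor}
\end{equation}
So the single-letter analogue of $\Phi(\alpha,\beta)$ is
\[
1-\tfrac12\alpha\sigma_y^2\big[(1-\alpha)\rho^2+(1-\beta)(1-\rho^2)\big]+O(\eps^3).
\]

For a fixed output sequence, the clouds are independent, and the satellites are independent given their center. The moment bounds of Sec.~\ref{sec:ach} therefore apply and factor over the letters. Averaging over the output gives~\eqref{eqn:J} up to $O(\eps)$. By~\eqref{eqn:taylor}, the exponent of~\eqref{eqn:sat} also changes by only $O(\eps)$. Markov's inequality yields one code that meets these finitely many bounds up to a constant factor.

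\emph{Part (b).} We compare each discrete code with a Gaussian code by Lindeberg's replacement method, with a smoothed minimum as in~\cite{Chatterjee}. Map the codeword $(x_1,\ldots,x_\nu)$ to the vector $(\eps f_{x_1},\ldots,\eps f_{x_\nu})\in L^2(Q)^\nu$. After a translation, these vectors have squared norm at most $2nP$. By~\eqref{eqn:similar}, the vectors built from $f'$ are congruent to $\sqrt g$ times those built from $f$. So we obtain a code for the Gaussian ABC.

Fix $k$. We write the argument for terminal $\calY$; it is the same for $\calZ$. On either channel, let $\mathcal R$ be the minimum of $e^{nE_k}e_k+e^{n\hE_k}\he_k$ over decoders for decision $k$. Let $\ell=(\ell_m)$ be the vector of log-likelihood ratios against $Q^\nu$, or against pure noise. Under these reference measures,
\[
\mathcal R=\Ex\min_i r_i(\ell).
\]
Here $i$ ranges over the $e^{O(n)}$ possible outputs of the decoder, and each $r_i$ is a nonzero combination of the $e^{\ell_m}$ with nonnegative coefficients. The $r_i$ are the same for both channels.

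Put $\beta=\eps^{-1/3}$ and $F:=(\sum_ir_i^{-\beta})^{-1/\beta}$. Then $F\le\min_ir_i\le e^{O(n/\beta)}F$. The function $\log F$ is a composition of two log-sum-exp functions. Along any direction of sup-norm one, its first three derivatives are bounded by $1$, $O(\beta)$ and $O(\beta^2)$, with absolute constants. Hence $F(\ell+\zeta)/F(\ell)$ lies between $e^{-\|\zeta\|_\infty}$ and $e^{\|\zeta\|_\infty}$, and the first three derivatives of $F$ along such directions are $O(\beta^2F)$.

Each letter adds to $\ell_m$ an independent increment $\zeta_x$, where $x$ is the corresponding letter of codeword $m$. On the two channels,
\[
\zeta_x=\log(1+\eps f_x(y)),\quad y\sim Q,\qquad\text{or}\qquad\zeta_x=\eps\ip{f_x}{N}-\tfrac12\eps^2\|f_x\|^2 .
\]
In both cases $\Ex\zeta_x=-\frac12\eps^2\|f_x\|^2+O(\eps^3)$, $\Ex\zeta_x\zeta_{\tilde x}=\eps^2\ip{f_x}{f_{\tilde x}}+O(\eps^3)$, and $\Ex\big[\|\zeta\|_\infty^3e^{\|\zeta\|_\infty}\big]=O(\eps^3)$.

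Condition on the other letters, and expand $F$ to second order in the $|\calX|$ variables $\zeta_x$. The two conditional expectations differ by $O(\beta^2\eps^3)F$, and each is at least $F/2$, where $F$ is evaluated without the increment. Replacing one letter therefore multiplies $\Ex F$ by $1+O(\beta^2\eps^3)$. After all $\nu$ replacements, the two values of $\log\mathcal R$ differ by
\[
O(\nu\beta^2\eps^3+n/\beta)=O(n\eps^{1/3}).
\]

If $\eps^2\bE$ is achievable on the discrete channel, then $\mathcal R\le e^{o(n)}$ there for each $k$. The Gaussian code then has exponents $\bE-O(\eps^{1/3})$, with the same amount subtracted from each entry. By the converse in Sec.~\ref{sec:finish}, this tuple satisfies \eqref{eqn:cond1}--\eqref{eqn:cond2}, and so is achievable on the Gaussian ABC. If this happens for arbitrarily small $\eps$, a diagonal argument shows that $\bE$ itself is achievable on the Gaussian ABC. Then $\bE$ satisfies \eqref{eqn:cond1}--\eqref{eqn:cond2} by Theorem~\ref{thm:main}, which proves (b).

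Condition~\eqref{eqn:similar} was used only for $k=3$, which gives the last assertion. \hfill$\square$

\end{document}
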